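# Limits of heavy-traffic efficiency in congestion games with non-separable polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable polynomial costs and bounded individual demands, the price of anarchy (PoA) on a fixed network tends to 1 as the total demand grows, however that demand is spread over the origin-destination pairs. Wu, Möhring, Ren and Xu proved this for atomic games and proposed to study non-separable costs next. We determine how far their theorem extends to symmetric, monotone polynomial cost maps with non-negative coefficients, again for bounded individual demands.

Convergence to 1 survives when all demands grow at the same rate. Under arbitrary growth, a set of arc degrees guarantees convergence if and only if the degrees, each increased by one, are pairwise coprime. So convergence holds for quadratic costs and can fail for cubic costs. For degree at most $\beta$ and at most $m\ge2$ different growth rates, the worst limit of the PoA is

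$$\Theta\left(\frac{\beta}{\ln\beta\cdot(\ln^{(m-1)}\beta)^{2/3}}\right).$$

Here the iterated logarithm is truncated below at 1 and the constants are absolute. Two origin-destination pairs on three arcs already give the order $\beta/\ln^{5/3}\beta$. About $\log^*\beta$ pairs give $\beta/\ln\beta$, which is the order of the worst non-atomic PoA over all demands. The results hold for non-atomic equilibria, for mixed Nash equilibria, and for pure Nash equilibria when these exist.

**Keywords:** congestion games, non-separable costs, price of anarchy, heavy traffic, lower bounds

## 1 Introduction

The price of anarchy (PoA; Koutsoupias and Papadimitriou, 1999) compares the total cost of a worst equilibrium with the minimum total cost. In non-atomic congestion games whose costs are polynomials of degree $\beta$ with non-negative coefficients, it can be as large as $\Theta(\beta/\ln\beta)$ (Roughgarden, 2003).

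On a fixed network, this inefficiency disappears in heavy traffic. The PoA tends to 1 as the total demand $T$ grows, both in non-atomic games (Colini-Baldeschi et al., 2020; Wu et al., 2021) and in atomic games with bounded individual demands (Wu et al., 2023, Theorem 3.3). The last two papers need no assumption on how fast the demands of the individual origin-destination (O/D) pairs grow.

These theorems concern *separable* costs, where the cost of an arc depends on its own flow alone. Opposing lanes and intersections violate this assumption. The classical model for such interactions is a cost map with a symmetric, positive semidefinite Jacobian (Dafermos, 1971). It keeps the main structural features of the separable case: non-atomic equilibria minimize a convex potential, and they all have the same cost.

Wu et al. (2023, Section 4) propose a convergence analysis for non-separable costs as a research topic. We carry it out for this classical model and ask two questions. When does the PoA still tend to 1? How large can its limit be otherwise?

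### 1.1 Our contribution

We call a cost map *admissible* if it is symmetric and monotone, its components are polynomials with non-negative coefficients, and no arc is free. All our theorems assume an admissible cost map on a fixed network, $T\to\infty$, and bounded individual demands.

Theorem 3.1 answers the first question. The PoA tends to 1 if all unbounded demands grow at the same rate. For arbitrary growth the answer is arithmetic. Call the degree of an arc's cost in its own flow the *own degree* of the arc. A finite set $B$ of own degrees guarantees convergence exactly when the numbers $\beta'+1$, $\beta'\in B$, are pairwise coprime. Thus linear arcs may interact with quadratic or quartic arcs, but an interaction between a linear and a cubic arc can keep the PoA away from 1.

Theorem 3.2, our main result, answers the second question up to an absolute constant factor. The answer depends on the degree $\beta$ and on the number $m$ of demand growth classes. These are the classes of the asymptotic decomposition of Wu et al. (2021, 2023). For separable costs their number has no effect on the limit.

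| Growth classes | Separable costs (known) | Admissible costs (this paper) |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $1$ | $\Theta(\beta/\ln^{5/3}\beta)$ |
| $3$ | $1$ | $\Theta\big(\beta/(\ln\beta\,(\ln\ln\beta)^{2/3})\big)$ |
| unrestricted | $1$ | $\Theta(\beta/\ln\beta)$ |

*Table 1: The worst heavy-traffic limit of the PoA for degree at most $\beta$.*

The non-atomic PoA of an admissible cost map is $O(\beta/\ln\beta)$ at every demand (Remark 2.1). Without a restriction on demand growth, heavy traffic therefore improves this worst-case guarantee by at most a constant factor.

The lower bounds use simple games. All agents have unit demand, each O/D pair has at most two parallel arcs, and each arc interacts with at most one other arc. The exponent $2/3$ comes from an extremal property of convex polynomials, for which Lemma 3.4 gives the construction and Lemma 3.6b the matching obstruction.

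### 1.2 Related work

#### 1.2.1 Worst-case bounds on the price of anarchy

Roughgarden and Tardos (2002) and Roughgarden (2003) found the worst non-atomic PoA for separable affine and polynomial costs. Chau and Sim (2003) extended this analysis to symmetric non-separable costs, and Perakis (2007) to asymmetric ones. These bounds hold for all demands. They do not say what happens on a fixed network when the demand grows.

#### 1.2.2 Convergence of the price of anarchy

Colini-Baldeschi et al. (2016, 2020) began the analysis of the heavy-traffic limit. They also gave separable, non-polynomial costs for which the PoA does not tend to 1. Wu et al. (2021) proved convergence under arbitrary demand growth for regularly varying separable costs, and Wu and Möhring (2020) obtained further convergence rates. Feldman et al. (2016) and Cominetti et al. (2020) related atomic games with many small players to non-atomic games.

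The closest work is Wu et al. (2023). They treat pure and mixed equilibria for separable polynomial costs, and they note that expected costs under mixed strategies form a special non-separable example. We know of no earlier heavy-traffic analysis for general symmetric polynomial cost maps.

We borrow two ideas. Passing to a limit game by scaling comes from Colini-Baldeschi et al. (2020) and Wu et al. (2021). We scale each arc by its own factor, so that interactions between growth classes survive in the limit. Comparing an equilibrium with an inflated optimum goes back to the bicriteria bound of Roughgarden and Tardos (2002).

### 1.3 Outline of the paper

Section 2 defines the model. Section 3.1 characterizes convergence to 1, and Section 3.2 determines the worst limit. Section 4 concludes. The longer proofs are in the Appendix.

## 2 Model and Preliminaries

### 2.1 Congestion games with non-separable costs

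A network has a finite arc set $A$ and a finite set $\mathcal K$ of O/D pairs. Each pair $k$ has a non-empty set $\mathcal P_k$ of paths, which are non-empty subsets of $A$. It also has finitely many agents $i$ with demands $d_{k,i}>0$. We write $d_k=\sum_i d_{k,i}>0$, $T=\sum_kd_k$ and $d_{max}=\max_{k,i}d_{k,i}$.

A cost map $\tau=(\tau_a)_{a\in A}:\mathbb R_+^A\to\mathbb R_+^A$ is **admissible** if it satisfies (C1)–(C3).

- **(C1)** Each $\tau_a$ is a polynomial with non-negative coefficients, and $\tau_a(x)>0$ whenever $x_a>0$.
- **(C2)** It is *symmetric*: $\partial_b\tau_a=\partial_a\tau_b$ for all $a,b\in A$.
- **(C3)** It is *monotone*: $(\tau(x)-\tau(x'))\cdot(x-x')\ge0$ for all $x,x'\in\mathbb R_+^A$.

Then $\tau=\nabla\Phi$ for the *potential* $\Phi(x)=\int_0^1x\cdot\tau(sx)\,ds$. This is a polynomial with non-negative coefficients that is convex on $\mathbb R_+^A$ and contains a positive power of each variable as a monomial. Conversely, the gradient of any such polynomial is admissible. Separable costs satisfying (C1) are admissible.

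The *degree* of $\tau$ is the largest total degree of its components. The *own degree* $\beta_a$ of arc $a$ is the degree of $\tau_a$ in $x_a$ when all other variables are zero. We call $n(a)=\beta_a+1$ the *order* of $a$. So $\Phi$ contains $x_a^{n(a)}$ with a positive coefficient.

### 2.2 Flows, social optima and equilibria

A *non-atomic flow* splits each $d_k$ arbitrarily into path flows $f_p$, $p\in\mathcal P_k$. In an *atomic flow*, each agent uses a single path. A flow induces arc flows $f_a=\sum_{p\ni a}f_p$, and we also write $f$ for the vector $(f_a)_{a\in A}$. Path $p$ costs $\tau_p(f)=\sum_{a\in p}\tau_a(f)$, and the total cost is

$$C(f)=f\cdot\tau(f).$$

Let $C^*_{nat}$ and $C^*_{at}$ be the minimum total costs of non-atomic and atomic flows.

A *non-atomic Nash equilibrium* (NE) $\tilde f$ uses only cheapest paths. Equivalently, $\tau(\tilde f)\cdot(f-\tilde f)\ge0$ for all non-atomic flows $f$.

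In the atomic game, an agent on path $p$ pays $d_{k,i}\tau_p(f)$. An *atomic NE* is a pure Nash equilibrium of this finite game. In a *mixed NE* the agents randomize independently, which produces a random atomic flow. Mixed NE always exist (Nash, 1950), and they include the atomic NE.

### 2.3 The price of anarchy

The *non-atomic PoA* $\rho_{nat}$ is the largest cost of a non-atomic NE divided by $C^*_{nat}$. A mixed NE with random flow $F$ has the *random PoA* $\rho(F)=C(F)/C^*_{at}$. The *mixed PoA* $\rho_{mix}$ is the supremum of $\mathbb E\rho(F)$ over all mixed NE. The *atomic PoA* $\rho_{at}\le\rho_{mix}$ is the same supremum over atomic NE, when they exist.

**Remark 2.1.** Roughgarden's (2003) bound remains valid for admissible maps of degree at most $\beta\ge1$. We use this only as a benchmark and claim no novelty for it. Put $N=\beta+1$ and $t=N^{1/\beta}$, so that $t^i/i\le t$ for $1\le i\le N$. A non-atomic NE $\tilde f$ and a non-atomic optimum $f^*$ satisfy

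$$tC(f^*)\ge\Phi(tf^*)\ge\Phi(\tilde f)+\tau(\tilde f)\cdot(tf^*-\tilde f)\ge\Big(\frac1N+t-1\Big)C(\tilde f).$$

Hence $\rho_{nat}\le(1-\beta N^{-N/\beta})^{-1}=\Theta(\beta/\ln\beta)$.

### 2.4 Heavy-traffic sequences

A **heavy-traffic sequence** is a sequence of games with a fixed network and a fixed admissible cost map, in which $T\to\infty$ and $d_{max}$ is bounded.

It has **at most $m$ growth classes** if the O/D pairs with unbounded demand can be split into at most $m$ sets such that $d_k/d_{k'}$ is bounded whenever $k$ and $k'$ lie in the same set. This always holds for $m=|\mathcal K|$. We study

$$\rho_\infty(\beta,m)=\sup\ \limsup\rho_{mix},$$

where the supremum runs over all heavy-traffic sequences with degree at most $\beta$ and at most $m$ growth classes.

## 3 Heavy-traffic limits of the PoAs

### 3.1 When the PoAs converge to 1

**Theorem 3.1.**

a) *Along every heavy-traffic sequence with one growth class, $\rho_{nat}\to1$ and $\rho_{mix}\to1$.*

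b) *Let $B$ be a finite set of non-negative integers. If the numbers $\beta'+1$, $\beta'\in B$, are pairwise coprime, then $\rho_{nat}\to1$ and $\rho_{mix}\to1$ along every heavy-traffic sequence whose own degrees lie in $B$.*

c) *If these numbers are not pairwise coprime, then there is a heavy-traffic sequence with own degrees in $B$, three arcs, two O/D pairs and unit demands, along which $\rho_{nat}$ and $\rho_{mix}$ tend to a limit larger than 1.*

Part b covers all admissible maps of degree at most 2. The first failure occurs in degree 3.

**Example 3.1.** O/D pair 1 has two parallel arcs with flows $y$ and $z$. O/D pair 2 has a single arc with flow $x$. The convex potential $\frac12(y+x^2)^2+\frac12z^2$ gives the costs

$$\tau_y=y+x^2,\qquad\tau_z=z,\qquad\tau_x=2x(y+x^2).$$

Let the two pairs have $6t^2$ and $2t$ agents of unit demand. The flow $(y,z)=(t^2,5t^2)$ is both a non-atomic and an atomic NE, and it costs $70t^4$. The flow $(y,z)=(0,6t^2)$ costs $68t^4$. So $\rho_{nat}$, $\rho_{at}$ and $\rho_{mix}$ are at least $35/34$ for every integer $t\ge1$.

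Without (C2) or (C3), convergence fails already for linear costs and one O/D pair.

**Example 3.2.** Take two parallel arcs. The map $(x_1+x_2,\ x_2)$ is monotone but not symmetric. Its non-atomic NE $(0,T)$ costs $T^2$, while the equal split costs $3T^2/4$. The map $(x_1+3x_2,\ 3x_1+x_2)$ is symmetric but not monotone. Here the equal split is a non-atomic NE of cost $2T^2$, while $(T,0)$ costs $T^2$.

We prove Theorem 3.1 by scaling each arc according to its order. Define the *weight* of a monomial $x^\alpha$ and the *dilation* by $R>0$ as

$$\omega(\alpha)=\sum_{a}\frac{\alpha_a}{n(a)},\qquad\delta_Rx=\big(R^{1/n(a)}x_a\big)_{a\in A}.$$

**Lemma 3.1.** *Every monomial of $\Phi$ has weight at most 1.*

*Proof.* Let $\mathbf e_a$ be the unit vectors and $\mathbf 1$ their sum. For a term $c_\alpha x^\alpha$ of $\Phi$ with $c_\alpha>0$, convexity gives

$$c_\alpha R^{\omega(\alpha)}\le\Phi(\delta_R\mathbf 1)\le\frac1{|A|}\sum_a\Phi\big(|A|R^{1/n(a)}\mathbf e_a\big)=O(R)\quad\text{as }R\to\infty.\qquad\square$$

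Let $\Psi$ be the sum of the terms of $\Phi$ of weight exactly 1, and put $S(x)=x\cdot\nabla\Psi(x)$. By Lemma 3.1, $\Psi(x)=\lim_{R\to\infty}\Phi(\delta_Rx)/R$. So $\Psi$ is convex on $\mathbb R_+^A$. It contains every $x_a^{n(a)}$ and satisfies $\Psi(\delta_Rx)=R\Psi(x)$.

**Definition 3.1 (Limit games).** A *limit game* is a pair $(\Psi,X)$ with $X=\prod_nX_n$ and $0\notin X$. Here $n$ runs over the arc orders, and $X_n$ is a non-empty polytope of non-negative vectors indexed by the arcs of order $n$. An order $n$ is *active* if $X_n\ne\{0\}$. We put

$$\rho(\Psi,X)=S(\tilde x)/S(x^*),$$

where $\tilde x$ minimizes $\Psi$ on $X$ and $x^*$ minimizes $S$ on $X$.

**Lemma 3.2.** *The value $\rho(\Psi,X)$ does not depend on the choice of $\tilde x$. Every heavy-traffic sequence with at most $m$ growth classes has a subsequence and a limit game with at most $m$ active orders such that, along the subsequence,*

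$$\rho_{nat}\to\rho(\Psi,X)\qquad\text{and}\qquad\sup_{F\text{ mixed NE}}\mathbb E\,|\rho(F)-\rho(\Psi,X)|\to0 .$$

The proof is in Appendix A.1. Applied to arbitrary subsequences, the lemma shows that $\rho_{mix}-\rho_{nat}\to0$ along every heavy-traffic sequence. The same holds for $\rho_{at}$ when atomic NE exist. In particular, $\rho_\infty(\beta,m)$ is unchanged if it is defined with $\rho_{nat}$, or with the best mixed NE in place of the worst.

*Proof of Theorem 3.1.* For a) and b), it suffices to show that the limit games of Lemma 3.2 have $\rho(\Psi,X)=1$.

a) If $n$ is the only active order, then $S=n\Psi$ on $X$.

b) Let a monomial of $\Psi$ have total degree $i_n$ in the arcs of order $n$. Then $\sum_ni_n/n=1$. Multiplying by the product of the orders other than $n$ shows that $n$ divides $i_n$. So exactly one $i_n$ is non-zero. Hence $\Psi=\sum_n\Psi_n$ and $S=\sum_nn\Psi_n$, where $\Psi_n$ depends only on the arcs of order $n$. Since $X$ is a product, $\Psi$ and $S$ have the same minimizers.

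c) Take two of the numbers, $n<n'$, with $g=\gcd(n,n')\ge2$. On the network of Example 3.1, use the convex potential

$$\Phi=(y^{n/g}+x^{n'/g})^g+2^{g-1}z^n$$

and the demands $d_1=2t^{n'}$ and $d_2=t^n$. All monomials have weight 1, so $\rho_{nat}$ does not depend on $t$. For $t=1$, the flow $x=y=z=1$ is a non-atomic NE. The total cost equals $n\Phi+(1-n/n')\,x\,\partial_x\Phi$. Moving flow from $y$ to $z$ at the NE changes it at the rate $-(1-n/n')\,\partial_y\partial_x\Phi<0$. Thus $\rho_{nat}>1$, and $\rho_{mix}$ tends to the same value. $\square$

### 3.2 The worst limit of the PoAs

From now on, $N=\beta+1$. Define the truncated iterated logarithms by $\ell_0=N$ and $\ell_{i+1}=\max\{1,\ln\ell_i\}$.

**Theorem 3.2.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $\beta\ge1$ and $m\ge2$,*

$$c_1\,\frac{N}{\ln N\cdot\ell_{m-1}^{\,2/3}}\ \le\ \rho_\infty(\beta,m)\ \le\ c_2\,\frac{N}{\ln N\cdot\ell_{m-1}^{\,2/3}}.$$

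*The lower bound holds for $\rho_{nat}$, $\rho_{at}$ and $\rho_{mix}$ in every game of a heavy-traffic sequence with unit demands, at most $m$ O/D pairs and at most $2m-1$ arcs.*

Since $\ell_{m-1}=1$ once $m>\log^*N$, this gives the last row of Table 1. In both halves of the proof we write

$$\lambda_j=\ell_{m-j},\qquad j=1,\dots,m.$$

Thus $\lambda_1=\ell_{m-1}$ and $\lambda_m=N$. If $\lambda_1>1$, then $\lambda_{j+1}=e^{\lambda_j}$ for all $j<m$.

#### 3.2.1 The lower bound

We arrange the O/D pairs in a chain. Each pair $j<m$ has two parallel arcs $a_j$ and $a'_j$. Pair $m$ has the single arc $a'_m$. The only interactions are between $a_j$ and $a'_{j+1}$.

In equilibrium, the traffic on $a_{m-1}$ imposes a large cost on pair $m$. A planner can move this traffic to $a'_{m-1}$, and can keep that arc cheap by also clearing $a_{m-2}$. This continues down to pair 1.

For $1\le j<m$, the interaction is described by a homogeneous polynomial $P_j(y,u)$ of degree $n_j$. We require the following.

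- The integers $n_1,\dots,n_m$ are positive, and $n_j$ divides $n_{j+1}$.
- The coefficients of $P_j$ are non-negative and rational, and those of $y^{n_j}$ and $u^{n_j}$ are positive.
- The polynomial $P_j(y,z^{n_{j+1}/n_j})$ is convex on $\mathbb R_+^2$.

Put

$$b_j=\partial_yP_j(1,1),\qquad w_{j+1}=\partial_uP_j(1,1)/n_j\qquad(1\le j<m),\qquad b_m=0.\tag{3.1}$$

**Lemma 3.3.** *The chain network carries a heavy-traffic sequence of degree $n_m-1$ with unit demands, in which every game has an atomic NE and satisfies*

$$\min\{\rho_{nat},\rho_{at},\rho_{mix}\}\ \ge\ \frac{n_mw_m}{e\,n_1b_1+\sum_{j=1}^{m-1}n_{j+1}P_j(0,1)\exp(b_{j+1}/w_{j+1})}.\tag{3.2}$$

The proof is in Appendix A.2. We will make the numerator $\Omega(N/\ln N)$ and keep both $b_1$ and the sum bounded. The remaining loss is the factor $n_1$, so $n_1$ should be small.

On the other hand, $P_1(0,1)$ must be small enough to offset $n_2$. The natural choice $(y+u)^g$ of degree $g$ drops only by the factor $2^g$ between $(1,1)$ and $(0,1)$. The next polynomial drops by a factor $2^{\Theta(g^{3/2})}$.

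**Lemma 3.4.** *Let $\kappa\ge1$ be an integer, let $g=64\kappa^2$, and let*

$$H(y,u)=\sum_{i=0}^{2\kappa}2^{-(i-\kappa)^2}y^{g-i}u^i+2^{-\kappa g}u^g .$$

*Then $H(y,z^r)$ is convex on $\mathbb R_+^2$ for every integer $r\ge g$. Moreover, $\partial_yH(1,1)\le3g$ and $\partial_uH(1,1)\ge2\kappa$.*

The proof is in Appendix A.3. With $H$ we can take $n_1$ of order $(\ln n_2)^{2/3}$. At the higher levels, powers of linear forms suffice, and each level raises the degree exponentially. Appendix A.4 chooses the parameters so that the losses at these levels have a bounded sum.

#### 3.2.2 The upper bound

By Lemma 3.2, it suffices to consider a limit game with active orders $n_1<\dots<n_q\le N$, where $q\le m$. We set the variables of inactive orders to zero and drop them. We also multiply $\Psi$ by a constant so that $S(x^*)=1$. The task is then to bound $S(\tilde x)$.

Fix $j\in\{0,\dots,q-1\}$ and put $n_0=0$. Call an arc *low* if its order is at most $n_j$, and *high* otherwise. For vectors $y\ge0$ supported on the low arcs and $z\ge0$ supported on the high arcs, let

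$$\Delta(y,z)=\Psi(y+z)-\Psi(y).$$

**Lemma 3.5.** *There are such vectors $y,z$ with $\Psi(y)\le1$, $\Psi(z)\le1/n_{j+1}+N^{-1/2}$ and*

$$S(\tilde x)\le n_j+\frac{2N}{\ln N}\,\Delta(y,z).$$

Convexity limits how much the low arcs can amplify a small value of $\Psi(z)$.

**Lemma 3.6.** *Let $j\ge1$, $\varepsilon>0$, $\Psi(y)\le1$ and $\Psi(z)\le\varepsilon$. For each of the following choices of $\eta$, if $\eta\le1$ then $\Delta(y,z)\le\eta$.*

a) $\eta=2^{n_j+1}\,\varepsilon^{1/(2n_1\cdots n_j)}$.

b) $\eta=e^{37\sqrt{n_1}}\,\varepsilon^{1/n_1}$, *provided that $j=1$.*

The proofs are in Appendices A.5 and A.6. Part b is the counterpart of Lemma 3.4. It shows that arcs of a single order $g$ cannot lift $\varepsilon$ to a constant once $\ln(1/\varepsilon)$ is much larger than $g^{3/2}$.

*Proof of the upper bound in Theorem 3.2.* We show that

$$S(\tilde x)\le N^{1/5}+\frac{256\,N}{\ln N\cdot\lambda_1^{2/3}}.\tag{3.3}$$

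This suffices, because $\lambda_1\le\ell_1$ and $N^{1/5}=O(N/\ell_1^{5/3})$.

If $\lambda_1<512$, apply Lemma 3.5 with $j=0$. Then $\Delta(y,z)=\Psi(z)\le2\le128\lambda_1^{-2/3}$, which gives (3.3).

Now let $\lambda_1\ge512$. Define the thresholds

$$M_1=\lambda_1^{2/3}/64,\qquad M_i=\lambda_i^{1/5}\quad(2\le i\le m).$$

They satisfy $M_1\ge1$ and $M_i^2\le M_{i+1}$. Hence $M_1\cdots M_i\le M_i^2$ and $M_i\le N^{1/5}$ for all $i$.

If $n_i\le M_i$ for all $i\le q$, then $S(\tilde x)\le n_q\Psi(\tilde x)\le n_q\Psi(x^*)\le n_q\le N^{1/5}$.

Otherwise, let $j\ge0$ be the smallest index with $n_{j+1}>M_{j+1}$, and take $y,z$ from Lemma 3.5. Then $n_j\le N^{1/5}$ and $\Psi(z)\le\varepsilon:=2/M_{j+1}$. It remains to prove $\Delta(y,z)\le128\lambda_1^{-2/3}$.

For $j=0$ this follows from $\Delta(y,z)=\Psi(z)\le2/M_1$. For $j\ge1$ we have $\ln(1/\varepsilon)=\lambda_j/5-\ln2\ge\lambda_j/6$, and there are two cases.

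- If $j=1$, then $n_1^{3/2}\le\lambda_1/512$. The number $\eta$ of Lemma 3.6b satisfies
$$\ln\eta\le\frac{37n_1^{3/2}-\lambda_1/6}{n_1}\le-\frac{\lambda_1}{12n_1}\le-\lambda_1^{1/3}.$$
- If $j\ge2$, then $\lambda_j=M_j^5$ and $n_1\cdots n_j\le M_j^2$. The number $\eta$ of Lemma 3.6a satisfies
$$\ln\eta\le M_j+1-M_j^3/12\le-M_j\le-\lambda_1^{1/3}.$$

In both cases, $\Delta(y,z)\le\exp(-\lambda_1^{1/3})\le\lambda_1^{-2/3}$. $\square$

## 4 Summary

For admissible cost maps and bounded individual demands, the convergence theorem of Wu et al. (2023) extends when the demands grow at one rate or the distinct arc orders are pairwise coprime. It fails in general from degree 3 on. The worst limit has order $\beta/\ln^{5/3}\beta$ for two growth classes and rises to $\beta/\ln\beta$ as the number of classes increases.

Our constants are far apart, so Theorem 3.2 says little about small degrees. The exact values of $\rho_\infty(3,m)$ and $\rho_\infty(4,m)$ for $m\ge2$ remain open. Our proofs also use the non-negativity of the coefficients, and we do not know the worst limit without it.

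## A Detailed Proofs

### A.1 Proof of Lemma 3.2

**Step I: The equilibrium cost of a limit game is unique.** This is a standard fact (cf. Mangasarian, 1988). Let $x$ and $x+v$ both minimize $\Psi$ on $X$. Then $\Psi$ is constant on the segment between them, so $v\cdot\nabla\Psi=0$ and $v^{\top}\nabla^2\Psi\,v=0$ there. The Hessian is positive semidefinite on $\mathbb R_+^A$, so $\nabla^2\Psi\,v=0$. Thus $\nabla\Psi$ is constant on the segment, and $S(x+v)=S(x)$.

**Step II: Scaling.** We suppress the index of the sequence. For each O/D pair $k$, put

$$n(k)=\min_{p\in\mathcal P_k}\max_{a\in p}n(a),$$

and call the minimizing paths *tight*. Let $R=\max_kd_k^{\,n(k)}$, so that $R\to\infty$. Pass to a subsequence along which $d_k/R^{1/n(k)}\to\bar d_k\in[0,1]$ for all $k$. At least one $\bar d_k$ equals 1.

Distribute each $\bar d_k$ into amounts $\varphi_p\ge0$ on the tight paths of $k$, and put

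$$x_a=\sum_{k:\,n(k)=n(a)}\ \ \sum_{p\in\mathcal P_k\text{ tight},\ a\in p}\varphi_p .$$

Let $X$ be the set of all vectors obtained in this way. The coordinates of order $n$ depend only on the pairs with $n(k)=n$, so $X$ is a product as in Definition 3.1.

Every tight path of $k$ contains an arc of order $n(k)$. Hence $0\notin X$, and $n$ is active exactly when $\bar d_k>0$ for some $k$ with $n(k)=n$. Such a pair has $d_k=\Theta(R^{1/n})$. Different active orders therefore come from different growth classes, and at most $m$ orders are active.

The *scaled flow* of a flow $f$ is $\delta_{1/R}f$. Put $\Phi_R(x)=\Phi(\delta_Rx)/R$. Its coefficients converge to those of $\Psi$. Flows $f,f'$ with scaled flows $x,x'$ satisfy

$$f'\cdot\tau(f)=R\;x'\cdot\nabla\Phi_R(x).\tag{A.1}$$

We need three facts.

**(i)** *Every $x\in X$ is a limit of scaled atomic flows.*

Write $\varphi_p=\pi_p\bar d_k$ with a probability vector $\pi$ on the tight paths of $k$. Lay out the agents of $k$ as consecutive intervals in $[0,d_k)$, and cut $[0,d_k)$ into pieces of lengths $\pi_pd_k$. Assign each agent to the piece that contains its left endpoint. Then only tight paths are used, and $|f_p-\pi_pd_k|\le d_{max}$. For $a\in p$, the quotient $f_p/R^{1/n(a)}$ tends to $\varphi_p$ if $n(a)=n(k)$, and to 0 if $n(a)<n(k)$.

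**(ii)** *Every accumulation point of scaled flows is coordinatewise at least some point of $X$.*

Take a convergent subsequence. A non-tight path $p\in\mathcal P_k$ contains an arc $a$ with $n(a)>n(k)$. Hence $f_p\le f_a=O(R^{1/n(a)})=o(R^{1/n(k)})$. Along a further subsequence, the limits $\varphi_p=\lim f_p/R^{1/n(k)}$ exist and define the required point.

**(iii)** *If a polynomial has only monomials of weight at most 1 and its coefficients tend to 0, then its absolute value is at most $o(1)(1+\Psi(x))$, uniformly on $\mathbb R_+^A$.*

Each such monomial is at most $\max\{1,\max_ax_a^{n(a)}\}$, and $\Psi$ contains every $x_a^{n(a)}$.

For the same reason, $\Psi$ has bounded sublevel sets and is strictly increasing in every coordinate. Also $\Psi\le S\le\bar n\Psi$, where $\bar n=\max_an(a)$.

**Step III: Social optima.** By (i) and (A.1),

$$\limsup C^*_{nat}/R\le\limsup C^*_{at}/R\le S(x^*).$$

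A flow $f$ with scaled flow $x$ has $C(f)/R\ge S(x)\ge\Psi(x)$. So scaled optimal flows are bounded. By (ii), their accumulation points have $S\ge S(x^*)$. Therefore $C^*_{nat}/R$ and $C^*_{at}/R$ both tend to $S(x^*)>0$.

**Step IV: Equilibria.** Let $V=\Psi(\tilde x)$. Fact (ii), Step I and the properties of $\Psi$ above give one more fact.

**(iv)** *Along any subsequence, scaled flows $x$ satisfy $\liminf\Psi(x)\ge V$. If $\Psi(x)\to V$, then all their accumulation points lie in $X$ and minimize $\Psi$ there, so $S(x)\to S(\tilde x)$.*

Choose any mixed NE in each game. Let $F$ be its random flow, and let $Z=\delta_{1/R}F$. By (i), there are atomic flows $f'$ with scaled flows $x'\to\tilde x$.

No agent gains by switching to its path in $f'$. Such a switch raises each arc flow by at most $d_{max}$, and $\tau$ is non-decreasing in every variable. Summing over the agents gives

$$\mathbb E[F\cdot\tau(F)]\le\mathbb E[f'\cdot\tau(F+d_{max}\mathbf 1)].$$

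With $\zeta=\delta_{1/R}(d_{max}\mathbf 1)\to0$, this becomes

$$\mathbb E\big[Z\cdot\nabla\Phi_R(Z)-x'\cdot\nabla\Phi_R(Z+\zeta)\big]\le0.\tag{A.2}$$

The bracket is a polynomial in $Z$ whose monomials have weight at most 1. Its coefficients converge to those of $(Z-\tilde x)\cdot\nabla\Psi(Z)$, and this expression is at least $\Psi(Z)-V$ by convexity. So (iii) gives

$$\mathbb E\Psi(Z)-V\le o(1)\big(1+\mathbb E\Psi(Z)\big).$$

Hence $\limsup\mathbb E\Psi(Z)\le V$. By (iv), $\Psi(Z)\ge V-o(1)$ uniformly over all outcomes. It follows that $\mathbb E|\Psi(Z)-V|\to0$.

Fix $\eta>0$. By (iv), there is $\gamma>0$ such that, far enough along the sequence, every scaled flow with $|\Psi(x)-V|\le\gamma$ has $|S(x)-S(\tilde x)|\le\eta$. Every other scaled flow satisfies

$$|S(x)-S(\tilde x)|\le\bar n(\Psi(x)+V)\le\bar n(1+2V/\gamma)\,|\Psi(x)-V|.$$

Thus $\mathbb E|S(Z)-S(\tilde x)|\to0$. By (A.1) and (iii), also $\mathbb E|C(F)/R-S(\tilde x)|\to0$.

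The mixed NE were chosen arbitrarily, so this convergence is uniform over all mixed NE. A non-atomic NE satisfies (A.2) with $\zeta=0$, and the same argument applies to it. Dividing by the optimal costs from Step III proves the lemma. $\square$

### A.2 Proof of Lemma 3.3

Put $v_j=b_j/n_j$ and $w_1=b_1$. Measure the arc flows by

$$y_j=x_{a_j}/v_j\quad(j<m),\qquad z_j=x_{a'_j}/w_j\quad(j\le m).$$

The potential

$$\Phi=w_1z_1^{n_1}+\sum_{j=1}^{m-1}P_j\big(y_j,\ z_{j+1}^{\,n_{j+1}/n_j}\big)$$

defines an admissible cost map of degree $n_m-1$.

Let $t$ run through the positive multiples of a common denominator of all $v_j$ and $w_j$, and put $t_j=t^{n_m/n_j}$. Give O/D pair $j$ exactly $(v_j+w_j)t_j$ agents of unit demand.

Consider the integral flow with $y_j=t_j$ and $z_j=t_j$ for all $j$. By (3.1) and homogeneity, every arc of pair $j$ has cost $n_jt^{n_m}/t_j$. So this flow is a non-atomic NE.

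It is also an atomic NE. Indeed, the cost of an arc does not depend on the flow of its parallel arc, so a deviating agent pays at least the current cost of the arc it joins. In this equilibrium, pair $m$ alone pays $n_mw_mt^{n_m}$.

Now send every pair $j$ entirely along $a'_j$. This flow is integral and has $y_j=0$ and $z_j=(1+v_j/w_j)t_j$. Its cost is $t^{n_m}$ times

$$n_1w_1\Big(1+\frac{v_1}{w_1}\Big)^{n_1}+\sum_{j=1}^{m-1}n_{j+1}P_j(0,1)\Big(1+\frac{v_{j+1}}{w_{j+1}}\Big)^{n_{j+1}}.$$

Since $(1+v_j/w_j)^{n_j}\le\exp(b_j/w_j)$, we obtain (3.2). $\square$

### A.3 Proof of Lemma 3.4

The numbers $2^{-(i-\kappa)^2}$, $0\le i\le2\kappa$, are symmetric about $\kappa$, and their sum lies in $[2,3]$. This gives both bounds on the derivatives.

For convexity it suffices to consider $y,z>0$. Put $u=z^r$. For $i\in\{0,\dots,2\kappa\}\cup\{g\}$, let $h_i$ be the value of the term of $H$ that contains $u^i$, and let $h=\sum_ih_i$.

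**Step I: No term with $1\le i\le2\kappa$ dominates.** We claim that

$$h-h_i\ge h_i/2\qquad(1\le i\le2\kappa).\tag{A.3}$$

For $i<2\kappa$ we have $h_{i-1}h_{i+1}=h_i^2/4$, and so $h_{i-1}+h_{i+1}\ge h_i$.

For $i=2\kappa$, put $s=u/y$. If $s\le2^{2\kappa}$, then $h_{2\kappa-1}/h_{2\kappa}=2^{2\kappa-1}/s\ge1/2$. Otherwise,

$$h_g/h_{2\kappa}=2^{\kappa^2-\kappa g}s^{g-2\kappa}\ge2^{\kappa g-3\kappa^2}\ge1.$$

**Step II: The Hessian.** Write $G(y,z)=H(y,z^r)$ and

$$I_i=(g-i)(g-i-1),\qquad J_i=i(i-1/r),\qquad L_i=i(g-i).$$

Then

$$y^2G_{yy}=\sum_ih_iI_i\ge0,\qquad z^2G_{zz}=r^2\sum_ih_iJ_i\ge0,\qquad yzG_{yz}=r\sum_ih_iL_i.$$

The determinant of the Hessian therefore has the sign of

$$D=\sum_{i,l}h_ih_lD_{il},\qquad D_{il}=I_iJ_l+I_lJ_i-2L_iL_l,$$

where the sum runs over ordered pairs.

Since $r\ge g$ and $l\le l^2$, we have

$$I_iJ_l=(g-i)^2l^2-(g-i)l^2-I_i\,l/r\ \ge\ (g-i)^2l^2-2gl^2.$$

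For $i,l\le2\kappa$ this yields

$$D_{il}\ge g^2(i-l)^2-2g(i^2+l^2)\ge g^2\big((i-l)^2-\tfrac14\big),$$

because $16g\kappa^2=g^2/4$. Moreover, $D_{00}=D_{gg}=0$, and $D_{ig}=I_iJ_g\ge g^2$ for $i\le2\kappa$. Consequently,

$$D\ \ge\ \frac{g^2}4\Big(3\sum_ih_i(h-h_i)-\sum_{i=1}^{2\kappa}h_i^2\Big).$$

By (A.3), the right-hand side is non-negative. So the Hessian is positive semidefinite. $\square$

### A.4 Proof of the lower bound in Theorem 3.2

Steps I–IV assume $\lambda_1\ge48$.

**Step I: The degrees.** Choose powers of two $\kappa,n_2,\dots,n_m$ with

$$\lambda_1^{1/3}\le\kappa<2\lambda_1^{1/3},\qquad\lambda_j^4\le n_j<2\lambda_j^4\quad(1<j<m),\qquad N/2<n_m\le N.$$

Put $n_1=g=64\kappa^2$, so that $n_1<256\lambda_1^{2/3}\le2\lambda_1^4$. For $1\le j<m$ we then have

$$n_j^2\le4\lambda_j^8\le e^{\lambda_j}/2\le n_{j+1},\qquad\ln n_{j+1}\le5\lambda_j,\qquad\lambda_j\ge24\cdot2^j.\tag{A.4}$$

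In particular, $n_j$ divides $n_{j+1}$, and $n_2/n_1\ge g$.

**Step II: The levels $2\le j<m$.** Prescribe $b_j=\frac12+2^{1-j}$ for these $j$, and recall that $b_m=0$. The differences $\epsilon_j=b_j-b_{j+1}$ lie in $[2^{-j},1]$, and $\epsilon_{m-1}\ge\frac12$ if $m\ge3$. Put

$$\theta_j=\lceil2\ln n_{j+1}/\epsilon_j\rceil,\qquad w_{j+1}=1/\theta_j,\qquad v_j=b_j/n_j,$$

$$P_j(y,u)=(v_j+w_{j+1})^{1-n_j}\,(v_jy+w_{j+1}u)^{n_j}.$$

This polynomial meets the requirements of Section 3.2.1, and (3.1) returns the prescribed values $b_j$ and $w_{j+1}$.

By (A.4), $\theta_j\le11\lambda_j/\epsilon_j\le\lambda_j^2$, and so $\theta_j^2\le n_j$. With $s=b_j\theta_j/n_j$ we obtain

$$-\ln P_j(0,1)\ \ge\ (n_j-1)\ln(1+s)\ \ge\ n_js-\tfrac12n_js^2-s\ \ge\ b_j\theta_j-\tfrac32 .$$

The $j$-th summand in (3.2) is therefore at most

$$e^{3/2}\,n_{j+1}\,e^{-\epsilon_j\theta_j}\le e^{3/2}/n_{j+1}.$$

By (A.4), these summands add up to less than 1.

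**Step III: The first level.** Let $P_1=(128/g)H$, with $H$ from Lemma 3.4. It meets the requirements because $n_2/n_1\ge g$. We have

$$b_1\le384,\qquad w_2\ge\frac{256\kappa}{g^2}=\frac4{\kappa g},\qquad P_1(0,1)\le2\cdot2^{-\kappa g}.$$

Also $b_2\le1$ and $\ln n_2\le5\kappa^3\le\kappa g/4$. So the summand with $j=1$ in (3.2) is at most

$$2\exp\big(\kappa g(\tfrac14+\tfrac14-\ln2)\big)\le2.$$

**Step IV: The ratio.** The denominator in (3.2) is at most $384e\,g+3=O(\lambda_1^{2/3})$.

If $m=2$, then $1/w_m\le16\kappa^3\le128\ln N$. If $m\ge3$, then $1/w_m=\theta_{m-1}\le22\ln N$. So the numerator is at least $N/(256\ln N)$. Lemma 3.3 now gives the lower bound, with a constant that depends on neither $\beta$ nor $m$.

**Step V: The case $\ell_{m-1}<48$.** If $\ell_1<48$, then $N$ is bounded by an absolute constant. The trivial bound 1, attained on a single arc, then suffices for small enough $c_1$.

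Otherwise, let $m'$ be the largest integer with $\ell_{m'-1}\ge48$. Then $2\le m'<m$ and $\ell_{m'-1}<e^{48}$. Steps I–IV with $m'$ O/D pairs give the bound $\Omega(N/\ln N)$. This suffices because $\ell_{m-1}\ge1$. $\square$

### A.5 Proof of Lemma 3.5

Write $x=x_{lo}+x_{hi}$ for the decomposition of a vector into its low and high parts. Put

$$t=N^{1/(2N)},\qquad y=\tilde x_{lo},\qquad z=t\,x^*_{hi}.$$

Then $\Psi(y)\le\Psi(\tilde x)\le\Psi(x^*)\le S(x^*)=1$.

A monomial of $\Psi$ that contains only high variables has a total degree $i\in[n_{j+1},N]$. It occurs in $S$ with the additional factor $i$. By convexity in $i$,

$$t^i\le1+\frac iN(t^N-1)\le1+\frac i{\sqrt N}.$$

Hence $\Psi(z)\le S(x^*)\max_it^i/i\le1/n_{j+1}+N^{-1/2}$.

Split $S(\tilde x)=S_{lo}+S_{hi}$, where $S_{lo}=\tilde x_{lo}\cdot\nabla\Psi(\tilde x)$ and $S_{hi}=\tilde x_{hi}\cdot\nabla\Psi(\tilde x)$. Every monomial of $\Psi$ has degree at most $n_j$ in the low variables. So $S_{lo}\le n_j\Psi(\tilde x)\le n_j$.

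Since $X$ is a product, it contains $\tilde x_{lo}+x^*_{hi}$. The optimality of $\tilde x$ thus gives $x^*_{hi}\cdot\nabla\Psi(\tilde x)\ge S_{hi}$. By convexity,

$$\Psi(y+z)\ge\Psi(\tilde x)+(t\,x^*_{hi}-\tilde x_{hi})\cdot\nabla\Psi(\tilde x)\ge\Psi(y)+(t-1)S_{hi}.$$

The lemma follows from $t-1\ge\ln N/(2N)$. $\square$

### A.6 Proof of Lemma 3.6

Write $\Delta=\Delta(y,z)$ and define

$$U(s,\theta)=\Psi(sy+\delta_{e^\theta}z),\qquad s\ge0,\ \theta\in\mathbb R.$$

Each coordinate of the argument is convex in $(s,\theta)$, and $\Psi$ is convex and non-decreasing. So $U$ is convex. Note that $\Delta$ is the sum, at $y+z$, of those terms of $\Psi$ that contain a high variable.

**Proof of Lemma 3.6a.** Let $Q=n_1\cdots n_j$ and $\Lambda=\ln(1/\varepsilon)$. Then $\Lambda>0$, since $\eta\le1$.

In each monomial of $\Psi$, the weight of the low variables is a multiple of $1/Q$, and the total weight is 1. If high variables occur, their weight is therefore at least $1/Q$. Using this and the convexity of $U$, we get

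$$e^{\Lambda/(2Q)}\Delta\le U(1,\Lambda/2)\le\tfrac12U(2,0)+\tfrac12U(0,\Lambda)\le2^{n_j-1}(1+\Delta)+\tfrac12\le2^{n_j}(1+\Delta).$$

So $\Delta/(1+\Delta)\le\eta/2\le1/2$. This gives first $\Delta\le1$ and then $\Delta\le\eta$.

**Proof of Lemma 3.6b.** Let $g=n_1$. All low arcs have order $g$, so

$$U(s,g\sigma)=\sum_{i=0}^g\gamma_i\,s^{g-i}e^{i\sigma},$$

with $\gamma_i\ge0$, $\gamma_0=\Psi(y)$, $\gamma_g=\Psi(z)$ and $\Delta=\sum_{i\ge1}\gamma_i$. Raising $\gamma_0$ or $\gamma_g$ preserves convexity in $(s,\sigma)$ and does not decrease this sum. We may thus assume $\gamma_0=1$ and $\gamma_g=\varepsilon$.

Put $W(\sigma)=\sum_i\gamma_ie^{i\sigma}$. Let $\xi$ be the random variable with $\mathbb P(\xi=i)=\gamma_ie^{i\sigma}/W(\sigma)$, and let $\mu(\sigma)=\mathbb E\xi$. Then $(\ln W)'=\mu$ and $\mu'=\operatorname{Var}\xi>0$. The function $\mu$ increases from 0 to $g$.

We use two lower bounds on the variance. First, the Hessian determinant at $s=1$ is non-negative, which means

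$$\mathbb E[(g-\xi)(g-\xi-1)]\cdot\mathbb E[\xi^2]\ge\big(\mathbb E[\xi(g-\xi)]\big)^2.$$

Expanding gives $g^2\operatorname{Var}\xi\ge(g-\mu)\,\mathbb E[\xi^2]$, and hence

$$\mu'\ge(g-\mu)\mu^2/g^2.\tag{A.5}$$

Second, $\xi$ is integer-valued, so $\mathbb E[(\xi-l)(\xi-l\pm1)]\ge0$ for every integer $l$. This yields

$$\mu'\ge|\mu-l|/2\qquad\text{whenever }|\mu-l|\le\tfrac12.\tag{A.6}$$

Define $\sigma_0\le\sigma_1$ by $\mu(\sigma_0)=1/2$ and $\mu(\sigma_1)=g/2$. Suppose that $\mu\le g/2$ and $|\mu-l|\le\frac12$ for an integer $l\ge1$. Then $\mu\ge l/2$, so (A.5) gives $\mu'\ge l^2/(8g)$. Averaging this with (A.6) gives

$$\mu'\ge\frac14\Big(|\mu-l|+\frac{l^2}{4g}\Big).$$

Therefore

$$\sigma_1-\sigma_0=\int_{1/2}^{g/2}\frac{d\mu}{\mu'}\le8\sum_{l\ge1}\ln\Big(1+\frac{2g}{l^2}\Big)\le8\int_0^\infty\ln\Big(1+\frac{2g}{x^2}\Big)dx=8\pi\sqrt{2g}\le36\sqrt g.\tag{A.7}$$

Next, $\ln W(\sigma)-g\sigma\to\ln\varepsilon$ as $\sigma\to\infty$. By (A.5),

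$$\ln W(\sigma_1)-g\sigma_1-\ln\varepsilon=\int_{\sigma_1}^\infty(g-\mu)\,d\sigma\le\int_{g/2}^g\frac{g^2}{\mu^2}\,d\mu=g.$$

Since $W\ge1$, it follows that $\sigma_1\ge g^{-1}\ln(1/\varepsilon)-1$. Together with (A.7), this gives

$$\sigma_0\ge g^{-1}\ln(1/\varepsilon)-37\sqrt g=\ln(1/\eta)\ge0.$$

At $\sigma_0$ we have $\mathbb P(\xi\ge1)\le\mu=\frac12$. This means $\sum_{i\ge1}\gamma_ie^{i\sigma_0}\le\gamma_0=1$. As $\sigma_0\ge0$, we conclude that $\Delta\le e^{-\sigma_0}\le\eta$. $\square$
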